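# When Costs Make Maximum Coverage Harder

Claude

*Autonomous unpublished manuscript*

## Abstract

In the budgeted maximum coverage problem one buys sets of given costs, within a budget, so as to cover elements of the largest total weight. Khuller, Moss and Naor showed that on general set systems the costs do not affect the best approximation factor, which is $1-\frac1e$. We show that on restricted set systems the costs can account for essentially all of the hardness. Assuming $P\ne NP$, for every $\epsilon>0$ there is a hereditary class of set systems on which the unit cost problem has an efficient polynomial-time approximation scheme, while the budgeted problem has no polynomial-time $(1-\frac1e+\epsilon)$-approximation. The class is defined by a weak separator property. We also give a condition under which costs are harmless. If a hereditary class is closed under splitting sets into pieces, then a randomized reduction carries every constant factor $\alpha<1$ from unit costs to arbitrary costs with no loss. This yields a randomized $0.92$-approximation for budgeted maximum vertex cover.

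## 1 Introduction

An instance of the *budgeted maximum coverage problem* consists of a set system $(X,\mathcal S)$ with $m$ sets, nonnegative weights $w_x$ on the elements, nonnegative costs $c_S$ on the sets, and a budget $L$. For $\mathcal T\subseteq\mathcal S$, let $c(\mathcal T)$ be the cost of $\mathcal T$ and let $w(\mathcal T)$ be the weight of its union. We wish to maximize $w(\mathcal T)$ subject to $c(\mathcal T)\le L$. In the *unit cost* problem the weights are still arbitrary, but the constraint is $|\mathcal T|\le k$.

Khuller, Moss and Naor [KMN99] were motivated by facility location, where different sites have different prices. They gave a $(1-\frac1e)$-approximation for arbitrary costs. This factor cannot be improved even for unit costs, unless $P=NP$ [F98]. Sviridenko [S04] extended their algorithm to monotone submodular functions. In the worst case, then, costs are free.

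The set systems that arise in applications are usually restricted, and for these the two problems have been studied separately. Suppose that every element has *frequency* at most two, that is, it lies in at most two sets. This is maximum vertex cover, whose unit cost version has a $0.92$-approximation [RT12, M19]. With costs, the best factors we know of are $\frac34$ in general [AS04] and $\frac89$ for bipartite graphs [CMPS17]. For many geometric systems, Chaplick et al. [CDRS18] used separators to obtain approximation schemes for unit costs. Bhore, Chan and Manurangsi [BCM26] obtained factors above $1-\frac1e$ for geometric systems with costs.

It is natural to ask whether the result of [KMN99] is a case of a general principle: does an approximation algorithm for unit costs on a class of set systems always give an equally good one for arbitrary costs? A prohibitive cost deletes a set, and a zero weight deletes an element. The question should therefore be asked for *hereditary* classes, those closed under deleting sets and elements.

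We show that the answer is negative, by the widest possible margin. The *intersection graph* of a collection of sets joins two sets when they share an element.

**Definition:** Let $d$ be a positive integer and let $K:\mathbb N\to\mathbb N$. A set system is *$(d,K)$-separable* if the intersection graph of every $U\subseteq\mathcal S$ has the following two properties.

1. It has at most $d|U|$ edges.
2. For every integer $t\ge1$, one can delete at most $|U|/t$ vertices so that each remaining component has at most $K(t)$ vertices.

The $(d,K)$-separable systems form a hereditary class. Property 2 is the basis of the approximation schemes of Lipton and Tarjan [LT80], and it holds in planar graphs with $K(t)=O(t^2)$. We show that for every $d$ and every computable $K$, the unit cost problem on this class has a $(1-\epsilon)$-approximation. Its running time is a function of $\epsilon$ times a fixed polynomial (Theorem 5).

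Our main result is Theorem 11. If $P\ne NP$, then for every $\epsilon>0$ there are $d$ and a computable $K$ such that the budgeted problem on $(d,K)$-separable systems has no polynomial-time $(1-\frac1e+\epsilon)$-approximation. If $NP\not\subseteq DTIME(n^{O(\log\log n)})$, one may take for $K$ an explicit fourfold exponential. Thus even an approximation scheme for unit costs guarantees no fixed improvement over the algorithm of [KMN99].

The class has to depend on $\epsilon$. Property 1 bounds the frequency by $f=2d+1$, and then the factor $1-(1-\frac1f)^f$ is achievable [AS04]. Since our $K$ grows quickly, the theorem says nothing about planar or geometric systems.

On the positive side, we show that the general principle does hold for hereditary classes that are closed under an operation we call splitting (Theorem 2). Systems of frequency at most $f$ form such a class. In particular, budgeted maximum vertex cover has a randomized $0.92$-approximation.

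The proofs build on several earlier ideas. Replacing a weighted object by many unweighted copies is a standard device; see Crescenzi, Silvestri and Trevisan [CST01]. We combine it with the enumeration of [KMN99]. Graphs whose parts have vastly different sizes were used by Pyber, Rödl and Szemerédi [PRS95]. Dvořák, Ossona de Mendez and Wu [DOW20] used such graphs to separate a weighted graph parameter, the fractional chromatic number, from its unweighted hereditary analogue. For graphs of bounded degree, Property 2 implies its own weighted version [E21], so we need unbounded degrees. Our construction draws the sets from different levels of a tower of covering graphs. Measured by cost, the resulting system behaves like the hard instance we started from. Measured by cardinality, every subcollection falls apart.

Section 2 gives the reduction from arbitrary costs to unit costs. Section 3 gives the approximation scheme for separable systems. Section 4 proves the lower bound.

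## 2 Removing the Costs by Splitting

Throughout the paper, $OPT$ denotes an optimal collection and logarithms are to base 2. Collections are indexed, so a set may be repeated. For $y\in[0,1]^{\mathcal S}$ let
$$F(y)=\sum_{x\in X}w_x\Big(1-\prod_{S\ni x}(1-y_S)\Big).$$
The first part of the following lemma is the pipage rounding of Ageev and Sviridenko [AS04].

**Lemma 1:** Suppose that the costs are positive. Given $y$, one can compute in polynomial time a vector $y'\in[0,1]^{\mathcal S}$ with at most one fractional coordinate, such that $\sum c_Sy'_S=\sum c_Sy_S$ and $F(y')\ge F(y)$. Also, $F(\beta y)\ge\beta F(y)$ for $0\le\beta\le1$.

**Proof:** The function $F$ is multilinear, and its mixed second derivatives are nonpositive. If $y_S$ and $y_T$ are fractional, then $F$ is convex in the direction $e_S/c_S-e_T/c_T$, along which the cost is constant. We can therefore move one way or the other, without decreasing $F$, until one of the two coordinates is integral. Repeating this proves the first claim. The second holds since $\beta\mapsto F(\beta y)$ is concave and vanishes at $0$. □

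A *splitting* of $(X,\mathcal S)$ replaces each set by one or more *pieces*, and each element by one or more *copies*. Each copy of $x$ lies in exactly one piece of every set containing $x$, and in no other piece. Splitting preserves frequencies, and it takes bipartite graphs to bipartite graphs.

Let $\mathcal C$ be a hereditary class that is closed under splitting. Let $A$ be a polynomial-time $\alpha$-approximation for the unit cost problem on $\mathcal C$, where $\alpha<1$ is a constant. Put $t=\lceil 3/(1-\alpha)\rceil$. We may assume that the costs are positive, since sets of cost zero can be bought in advance.

**Algorithm 1:**

For each $Y\subseteq\mathcal S$ with $|Y|=t$ and $c(Y)<L$, form a candidate as follows.

1. Put $\theta=w(Y)/t$ and $L'=L-c(Y)$. Delete $Y$ and the elements it covers. Then delete each set whose remaining weight exceeds $\theta$ or whose cost exceeds $L'$. Finally, delete the elements that lie in no remaining set.
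2. Split each set $S$ into $n_S=\lceil m^2c_S/L'\rceil$ pieces. Replace each element $x$ by $m^5$ copies of weight $w_x/m^5$. Each copy joins a uniformly random piece of each set containing $x$, with all choices independent.
3. Run $A$ with $k=m^2+m$. Let $y_S$ be the fraction of the pieces of $S$ that it selects.
4. Apply Lemma 1 to $\frac m{m+1}y$. The candidate consists of $Y$ and the sets whose coordinate is $1$.

Output the best of these candidates and of the feasible collections with at most $t$ sets.

**Theorem 2:** Let $\mathcal C$ be hereditary and closed under splitting, and let $\alpha<1$ be a constant. If the unit cost problem on $\mathcal C$ has a polynomial-time $\alpha$-approximation, then Algorithm 1 runs in polynomial time and, with high probability, achieves the factor $\alpha$ for the budgeted problem on $\mathcal C$. If the frequencies in $\mathcal C$ are bounded, the reduction can be made deterministic.

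**Proof:** The instance given to $A$ belongs to $\mathcal C$ and has polynomial size. Every candidate is feasible, because
$$\sum_S c_Sy_S\le\frac{L'}{m^2}\sum_S n_Sy_S\le\frac{m+1}{m}L'.$$

Assume that $|OPT|>t$, since otherwise the output is optimal. As in [KMN99], order $OPT$ greedily by marginal weight, and consider the iteration in which $Y$ consists of the first $t$ sets. Every later set adds at most $\theta$ to $Y$, so all of $OPT\setminus Y$ survives Step 1. The surviving elements have total weight at most $m\theta$. Below, $F$ refers to the instance left after Step 1.

The sets in $OPT\setminus Y$ have at most $m^2+m$ pieces in all. Hence $A$ covers weight at least $\alpha(w(OPT)-w(Y))$.

Fix any collection of pieces, and let $y$ be its vector of fractions. The weight it covers is an average of $m^5$ independent variables, each with mean $F(y)$ and with values in $[0,m\theta]$. By Hoeffding's inequality, this weight exceeds $F(y)+\theta$ with probability at most $e^{-2m^3}$. There are at most $2^{m^3}$ collections. So, with probability at least $1-e^{-m^3}$, the vector of Step 3 satisfies
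$$F(y)\ge\alpha(w(OPT)-w(Y))-\theta.$$

Scaling $y$ loses at most $F(y)/(m+1)\le\theta$. Dropping the fractional coordinate loses at most $\theta$ more. The candidate therefore has weight at least
$$\Big(1-\frac3t\Big)w(Y)+\alpha(w(OPT)-w(Y))\ \ge\ \alpha\, w(OPT).$$

If the frequencies are at most $f$, use one copy of $x$ for each of the at most $m^{2f}$ possible choices of pieces, and divide $w_x$ equally among these copies. The covered weight is then exactly $F(y)$. □

The unit cost problem of frequency at most two has a randomized polynomial-time $0.92$-approximation [RT12, M19]. This gives the following.

**Corollary 3:** Budgeted maximum vertex cover, with arbitrary edge weights and vertex costs, has a randomized polynomial-time $0.92$-approximation.

## 3 The Unit Cost Problem on Separable Systems

Fix $d$ and a computable $K$. The sets containing a given element form a clique in the intersection graph, so every frequency is at most $f=2d+1$. Choose $\delta\le\epsilon/2$ with $1/\delta$ an integer. Let $U$ consist of the $fk/\delta$ heaviest sets, or of all the sets if there are fewer. The next lemma is a weighted form of an observation of Skowron and Faliszewski [SF17].

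**Lemma 4:** Some collection of at most $k$ sets from $U$ has weight at least $(1-\delta)w(OPT)$.

**Proof:** We may assume that $|U|=fk/\delta$. Let $O=OPT\cap U$, let $j=|OPT\setminus U|$, and let $\theta$ be the least weight of a set in $U$. Then $w(OPT)\le w(O)+j\theta$.

Add to $O$ a sample of $j$ independent uniform members of $U$. Let $\mu_x\le\delta$ be the expected number of sampled sets that contain $x$. The sample covers $x$ with probability at least $\mu_x-\mu_x^2/2\ge(1-\delta)\mu_x$. If $O$ covers $x$, then $x$ is covered with probability $1\ge(1-\delta)(1+\mu_x)$. The expected weight is thus at least
$$(1-\delta)\Big(w(O)+\sum_xw_x\mu_x\Big)\ge(1-\delta)(w(O)+j\theta).\qquad\square$$

The algorithm buys a separator of $U$ and solves the rest exactly. Put $\gamma=\delta^2/f$, $M=4d/\gamma$ and $t=2M/\gamma+1$.

**Algorithm 2:**

1. Let $H$ be the intersection graph of $U$. Let $Z$ be its set of vertices of degree greater than $M$, and remove $Z$ from $H$.
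2. While $H$ is not empty, find a nonempty connected set $P$ of at most $K(t)$ vertices that has at most $\gamma|P|/2$ outside neighbors in $H$. Declare $P$ a *part*, add these neighbors to $Z$, and remove both from $H$.
3. Find a collection $\mathcal T\subseteq U\setminus Z$ of at most $k$ sets that maximizes $w(\mathcal T\cup Z)$.
4. Assign each covered element to one set of $\mathcal T\cup Z$ containing it. Output the $k$ sets with the largest assigned weight, or all of them if there are fewer.

**Theorem 5:** For fixed $d$ and computable $K$, Algorithm 2 achieves the factor $1-\epsilon$ for the unit cost problem on $(d,K)$-separable systems. Its running time is a function of $\epsilon$ times a fixed polynomial in the input size.

**Proof:** We first check that Step 2 can be carried out. Suppose that $H$ currently has $s$ vertices. By separability, deleting at most $s/t$ of them leaves components of size at most $K(t)$. These components have at least $s(1-\frac1t)$ vertices in total, and at most $Ms/t$ edges leave them. So one of them, $P$, has at most $M|P|/(t-1)=\gamma|P|/2$ outside neighbors. Each vertex lies in at most $M^{O(K(t))}$ connected sets of size at most $K(t)$, and we can try them all.

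Sets in different parts are disjoint. For Step 3 we therefore enumerate the subcollections of each part, and combine the parts by dynamic programming on the number of sets used. By Lemma 4, $w(\mathcal T\cup Z)\ge(1-\delta)w(OPT)$.

Step 1 puts at most $2d|U|/M=\gamma|U|/2$ sets in $Z$, and Step 2 adds at most $\gamma|U|/2$. Hence $|Z|\le\delta k$. Step 4 thus keeps at least a fraction $1/(1+\delta)$ of the weight, and $(1-\delta)/(1+\delta)\ge1-\epsilon$. □

## 4 A Lower Bound

We now split a hard instance into pieces of very different costs, in such a way that the result is separable. We use two known theorems.

The first is due to Feige [F98, Theorem 5.3 and its proof]. The bound $B$ holds because his construction starts from formulas with five occurrences per variable, and uses a constant number of repetitions and partition systems of constant size.

**Theorem 6:** For every $\delta>0$ there is a constant $B$ for which the following problem is NP-hard. We are given an integer $k$ and a set system whose set sizes and frequencies are at most $B$. We must distinguish *yes-instances*, where some $k$ sets cover all the elements, from *no-instances*, where any $k$ sets cover at most a fraction $1-\frac1e+\delta$ of them.

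The second is a special case of the theorem of Bourgain and Varjú [BV12, Theorem 1]. It applies because a free subgroup of rank two in $SL_2(\mathbb Z)$ is Zariski dense in $SL_2$.

**Theorem 7:** Let $a,b$ freely generate a subgroup of $SL_2(\mathbb Z)$. For every sufficiently large prime $p$, the Cayley graphs of $SL_2(\mathbb Z/p^n\mathbb Z)$, $n\ge1$, with respect to $\{a^{\pm1},b^{\pm1}\}$ are connected and form a family of expanders.

### The construction

Fix $\delta>0$ and the corresponding $B$. All constants below depend only on these two.

The group $SL_2(\mathbb Z)$ has free subgroups of every finite rank. Fix matrices $a,b,z_1,\dots,z_{2B}$ that freely generate one, and fix a prime $p$ as in Theorem 7. Let $W$ be the multiset of all products of $\ell$ factors from $\{1,a^{\pm1},b^{\pm1}\}$. By Theorem 7 we can choose the constant $\ell$ so that, for every $n$ and every $\varphi:SL_2(\mathbb Z/p^n\mathbb Z)\to[0,1]$,
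$$\mathbb E_g\,\big|\,\mathbb E_{\omega\in W}\,\varphi(g\omega)-\mathbb E\varphi\,\big|\le\frac\delta B.\tag{1}$$
Put $\rho=2\ell+4$, $\Delta=\max\{B,6\}$ and $d=\Delta^{\rho+1}$.

The construction takes an instance $I=(X,\mathcal S,k)$ of Theorem 6 and an integer $R\ge1$. It produces a budgeted instance $J_R(I)$. Let
$$N=|X|+|\mathcal S|,\qquad r=(8R+2)\rho,\qquad q=\Delta^{2r+1}.$$

*A labeled digraph.* An *incidence* is a pair $(x,S)$ with $x\in S$. Greedily give each incidence an index $i(x,S)\in\{1,\dots,2B\}$, so that incidences sharing an element or a set get different indices. The vertices of the digraph $D$ are the elements, the sets and the incidences. For each incidence $\iota=(x,S)$, with index $i$, there are arcs $x\to\iota$ and $\iota\to S$ labeled $z_i$, and two loops at $\iota$ labeled $a$ and $b$.

No two arcs leaving a vertex have the same label, and neither do two arcs entering a vertex. Read a label as its inverse when its arc is traversed backwards. Then every walk without backtracking spells a reduced word in the free generators.

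*A tower of graphs.* Let $C$ be a large constant. For $j=0,\dots,q$ put
$$n_j=(CR)^{j+1}\lceil\log N\rceil,\qquad G_j=SL_2(\mathbb Z/p^{n_j}\mathbb Z).$$
The undirected graph $Y_j$ has vertex set $V(D)\times G_j$. For each arc $u\to v$ with label $\sigma$ and each $g\in G_j$, it has an edge between $(u,g)$ and $(v,g\sigma)$. Its degrees are at most $\Delta$. We write $|Y_j|$ for its number of vertices.

For $j'\ge j$, reduction modulo $p^{n_j}$ gives a map $\pi_j:Y_{j'}\to Y_j$. This is a covering map: it is a bijection on the edges at each vertex. In particular, it does not increase distances. Each of its fibers has $|G_{j'}|/|G_j|$ vertices.

The girth of $Y_j$ is $\Omega(n_j)$, by the argument of Margulis [M82]. Indeed, a cycle of length $\lambda$ spells a nonempty reduced word that equals the identity modulo $p^{n_j}$. Over the integers this word is not the identity, and its entries have absolute value $2^{O(\lambda)}$. Hence $2^{O(\lambda)}\ge p^{n_j}$.

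On the other hand, $|Y_j|\le(B+1)Np^{3n_j}$, so $\log(4R|Y_j|)=O(n_j)$. The constants in these two estimates do not depend on $C$. We can thus fix $C$ so that
$$\operatorname{girth}(Y_0)>2r+1,\tag{2}$$
$$\operatorname{girth}(Y_{j+1})>2\rho\big(4R\log(4R|Y_j|)+1\big)+1\qquad(0\le j<q).\tag{3}$$

*Levels.* Greedily give each vertex of $Y_0$ a *level* in $\{1,\dots,q\}$, so that distinct vertices within distance $2r$ have different levels. By (2), each ball of radius $r$ in $Y_0$ induces a tree, and the vertices of this tree have distinct levels. A vertex of $Y_j$ inherits the level of its image in $Y_0$.

*The instance.* The pieces of a set $S$ are the vertices $(S,g)$ of $Y_j$ that have level exactly $j$, for $j=1,\dots,q$. A piece of level $j$ costs $|G_q|/|G_j|$. The budget is $k|G_q|$.

If the vertex $(S,g)$ of $Y_q$ has level $j$, let $[S,g]$ denote the piece $\pi_j(S,g)$. The cost of a piece $v$ of $S$ is then the number of $g\in G_q$ with $[S,g]=v$.

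The copies of an element $x$ are the tuples $(x,g,\omega_1,\dots,\omega_{2B})$ with $g\in G_q$ and $\omega_i\in W$. Each has weight $1$. For every $S\ni x$, this copy belongs to the piece
$$[S,\ g\,z_i\,\omega_i\,z_i],\qquad\text{where } i=i(x,S).$$

This completes the definition of $J_R(I)$. Since $q=2^{O(R)}$, there is a constant $c$ such that its size, and the time needed to construct it, are at most
$$N^{E(R)},\qquad\text{where } E(R)=2^{2^{cR}}.\tag{4}$$

### The value of the instance

**Lemma 8:** If $I$ is a yes-instance, then some feasible solution of $J_R(I)$ covers all the copies. If $I$ is a no-instance, then every feasible solution covers at most a fraction $1-\frac1e+2\delta$ of them.

**Proof:** The pieces of any one set cost $|G_q|$ in total. In a yes-instance we buy all the pieces of the $k$ covering sets.

Now let $I$ be a no-instance and let $\mathcal T$ be a feasible solution. For $g\in G_q$, put $\varphi_S(g)=1$ if $[S,g]\in\mathcal T$, and $\varphi_S(g)=0$ otherwise. Let $y_S=\mathbb E\varphi_S$. The budget constraint says that $\sum_Sy_S\le k$.

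Fix $x$. For $S\ni x$ and $i=i(x,S)$, let $\psi_S(g)=\mathbb E_{\omega\in W}\,\varphi_S(gz_i\omega z_i)$. Right multiplication by $z_i$ permutes $G_q$, so (1) gives $\mathbb E_g|\psi_S(g)-y_S|\le\delta/B$. The sets containing $x$ have different indices, so they use independent words $\omega_i$. The fraction of the copies of $x$ that are covered is therefore
$$1-\mathbb E_g\prod_{S\ni x}(1-\psi_S(g))\ \le\ 1-\prod_{S\ni x}(1-y_S)+\delta.$$
Here we replaced the factors one at a time; there are at most $B$ of them, and all lie in $[0,1]$.

All elements have the same number of copies. Hence $\mathcal T$ covers at most a fraction $F(y)/|X|+\delta$, where $F$ refers to $I$ with unit weights. Apply Lemma 1 to $y$ with unit costs, and round the fractional coordinate up. This gives at most $k$ sets that cover at least $F(y)$ elements of $X$. So $F(y)/|X|\le1-\frac1e+\delta$. □

### Separating the pieces

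Suppose that two distinct pieces $v,v'$ share a copy $(x,g,\omega_1,\dots,\omega_{2B})$. Each is the image of a vertex of $Y_q$ within distance $\ell+2$ of $(x,g)$. So they are images of vertices $\tilde v,\tilde v'$ of $Y_q$ at distance at most $\rho$. It follows that
$$\operatorname{dist}_{Y_j}\big(\pi_j(v),\pi_j(v')\big)\le\rho\quad\text{whenever both pieces have level at least } j.\tag{5}$$
Two pieces of the same set are disjoint, so $\pi_0(v)\ne\pi_0(v')$. By (5) with $j=0$, intersecting pieces have different levels.

If $v$ has level $j$ and $v'$ has a smaller level, then $v'$ is determined by $\pi_j(\tilde v')$. This vertex lies within distance $\rho$ of $v$ in $Y_j$. Thus a piece meets at most $\Delta^{\rho+1}=d$ pieces of smaller level, and *$J_R(I)$ satisfies Property 1 for every $R$.*

For Property 2 we need a lemma on graphs of large girth. It combines ball growing [A85] with layering [B94].

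**Lemma 9:** Let $\tau\ge2$ be an integer, and let $Y$ be a graph of girth greater than $2\rho(\tau\log s+1)+1$. Place at most $s$ points on the vertices of $Y$, possibly several on one vertex. Call two points *close* if their distance is at most $\rho$. One can delete at most $2s/\tau$ points so that each component of the closeness graph on the remaining points lies in a ball of radius $\tau\rho$.

**Proof:** Choose a vertex $o$ that carries a point, and let $b_i$ be the number of points within distance $i\rho$ of $o$. Take the first $i\ge0$ with $b_{i+1}\le(1+\frac1\tau)b_i$. Since $s\ge b_i\ge(1+\frac1\tau)^i\ge2^{i/\tau}$, we have $i\le\tau\log s$. Set aside the $b_i$ inner points as a *cluster*, and delete the next $b_{i+1}-b_i$ points. Repeat with the points that are left. In total we delete at most $s/\tau$ points, and points of different clusters are not close.

Consider one cluster. By the girth assumption, the ball of radius $(i+1)\rho$ around $o$ induces a tree, which we root at $o$. This tree contains every path of length at most $\rho$ between points of the cluster. Put a point of depth $h$ in layer $\lfloor h/\rho\rfloor$. Among the residue classes of layers modulo $\tau$, delete the points in the least populated one. Over all the clusters, this deletes at most $s/\tau$ more points.

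Close points lie in equal or consecutive layers. So the depths in a remaining component lie in an interval $[\beta,\beta+(\tau-1)\rho)$. The path between two close points of the component stays at depth at least $\beta-\rho$. Hence all points of the component have the same ancestor at depth $\max\{0,\beta-\rho\}$, and they are within distance $\tau\rho$ of it. □

The next lemma is the heart of the proof. The size of a collection of pieces singles out one critical level. The levels below it contain few pieces, and can be deleted. The levels above it project to a graph whose girth is large enough for Lemma 9. The pieces of the critical level are too far apart to reconnect what Lemma 9 has cut.

**Lemma 10:** Let $1\le t\le R$, and let $U$ be any collection of $s\geq 1$ pieces of $J_R(I)$. One can delete at most $s/t$ of them so that each component of the remaining intersection graph has at most
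$$K_0(t)=4t\,\Delta^{(8t+1)\rho+1}$$
vertices. The function $K_0$ depends neither on $R$ nor on $I$.

**Proof:** We begin with a claim.

*Claim.* Let $Q$ be a nonempty collection of pieces whose intersection graph is connected. If $\pi_0(Q)$ lies in a ball of radius $r-\rho$, then exactly one member of $Q$ has the smallest level occurring in $Q$.

To see this, let $j$ be the smallest level, and let $v,v'\in Q$ have level $j$. Both are vertices of $Y_j$. Take a path from $v$ to $v'$ in the intersection graph of $Q$, and apply $\pi_j$ to its pieces. By (5), consecutive images are joined by walks of length at most $\rho$. Together these give a walk from $v$ to $v'$ in $Y_j$, whose image in $Y_0$ stays in a ball of radius $r$.

That ball has only one vertex of level $j$, so the image is a closed walk. The ball induces a tree, so this closed walk reduces to the trivial walk by cancelling backtracks. Since $\pi_0$ is a covering map, each cancellation lifts to $Y_j$. Hence $v=v'$, which proves the claim.

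Put $\tau=4t$. Each vertex of $Y_j$ lies above at most one piece of level at most $j$, and each such piece has a vertex of $Y_j$ above it. So there are at most $|Y_j|$ such pieces. In particular, $s\le|Y_q|$. Let $h\ge1$ be the least index with $|Y_h|>s/\tau$. We delete pieces in three rounds.

*First round.* Delete the members of $U$ whose level is less than $h$. If $h=1$ there are none. Otherwise there are at most $|Y_{h-1}|\le s/\tau$.

*Second round.* If $h<q$, place each $v\in U$ of level greater than $h$ at the vertex $\pi_{h+1}(v)$ of $Y_{h+1}$. Since $s<\tau|Y_h|$ and $\tau\le4R$, inequality (3) allows us to apply Lemma 9. This deletes at most $2s/\tau$ pieces.

Call a component of the intersection graph of the surviving pieces of level greater than $h$ a *block*. By (5), intersecting pieces were placed at close points. So the image of a block lies in a ball of radius $\tau\rho$ in $Y_{h+1}$, and hence also in $Y_0$.

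A block together with its neighbors of level $h$ is connected. Its image in $Y_0$ lies in a ball of radius $(\tau+1)\rho\le r-\rho$. By the claim, a block has at most one neighbor of level $h$. Moreover, no two pieces of level $h$ intersect. Each component of what is left of $U$ is therefore either a block, or a single piece of level $h$ with some blocks attached to it.

In both cases, the image of the component in $Y_0$ lies in a ball of radius $(2\tau+1)\rho\le r-\rho$. So the component uses at most
$$\kappa=\Delta^{(2\tau+1)\rho+1}$$
levels, and the claim applies to all its connected subcollections. (In the terminology of [NO06], the levels form a centered coloring of the component.)

*Third round.* As long as some component has more than $\tau\kappa$ pieces, delete its unique piece of smallest level. Spread a charge of $1$ equally over the pieces of that component, so that each receives less than $1/(\tau\kappa)$. Whenever a piece is charged, either it is deleted or the smallest level in its component increases. It is thus charged at most $\kappa$ times. The total charge, which equals the number of deletions in this round, is at most $s/\tau$.

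Altogether we have deleted at most $4s/\tau=s/t$ pieces. Every remaining component has at most $\tau\kappa=K_0(t)$ pieces. □

### The hardness result

Lemma 10 gives Property 2 for $t\le R$. We obtain it for all $t$ by letting $R$ grow slowly with the instance.

**Theorem 11:** For every $0<\epsilon<\frac1e$ there is an integer $d$ for which the following hold.

(a) If $P\ne NP$, there is a computable function $K$ such that no polynomial-time algorithm achieves the factor $1-\frac1e+\epsilon$ for the budgeted maximum coverage problem on $(d,K)$-separable systems.

(b) If $NP\not\subseteq DTIME(n^{O(\log\log n)})$, the same is true for a function $K(t)=2^{2^{2^{2^{O(t)}}}}$.

Both statements hold even when the elements have unit weights and the costs are integers bounded by the number of elements.

**Proof:** Use the construction with $\delta=\epsilon/3$. Its weights and costs are as stated. Call a feasible solution of $J_R(I)$ *good* if it covers at least a fraction $1-\frac1e+\epsilon$ of the copies. By Lemma 8, no good solution exists when $I$ is a no-instance. When $I$ is a yes-instance, every $(1-\frac1e+\epsilon)$-approximate solution is good.

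We first prove (b). Let
$$K(t)=\max\big\{K_0(t),\ 2^{2^{2E(t)}}\big\}.$$
Given a sufficiently large instance $I$, take the largest $R$ with $E(R)\le\log\log N$. By (4), the instance $J_R(I)$ has size at most $N^{\log\log N}$, and it is constructed within that time.

This instance satisfies Property 1, and Lemma 10 gives Property 2 for $t\le R$. If $t>R$, then $\log\log N<E(t)$. The number of pieces is then at most
$$2^{\log N\cdot\log\log N}\le2^{2^{2E(t)}}\le K(t),$$
so nothing has to be deleted. Thus $J_R(I)$ is $(d,K)$-separable. By running the supposed algorithm and checking whether its output is good, we would solve the problem of Theorem 6 in time $N^{O(\log\log N)}$.

For (a), let $A_1,A_2,\dots$ be an effective list of all algorithms equipped with polynomial clocks. For fixed $R$, the map $I\mapsto J_R(I)$ takes polynomial time, by (4). If $A_R$ found a good solution of $J_R(I)$ for every yes-instance $I$, then Theorem 6 would give $P=NP$. So there is a yes-instance $I_R$ for which it does not, and the first such instance can be found by exhaustive search.

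Let $K(t)$ be the maximum of $K_0(t)$ and the numbers of pieces in the instances $J_R(I_R)$ with $R<t$. This function is computable. As before, each $J_R(I_R)$ is $(d,K)$-separable: Lemma 10 applies when $t\le R$, and no deletion is needed when $t>R$. An algorithm that runs in polynomial time on $(d,K)$-separable systems agrees on them with some $A_R$. It therefore misses the factor $1-\frac1e+\epsilon$ on $J_R(I_R)$. □

By Theorem 5, the unit cost problem has an efficient polynomial-time approximation scheme on each of these classes, for arbitrary element weights.

## References

[A85] B. Awerbuch. *"Complexity of Network Synchronization"*, Journal of the ACM, vol. 32, 1985.

[AS04] A. A. Ageev and M. I. Sviridenko. *"Pipage Rounding: A New Method of Constructing Algorithms with Proven Performance Guarantee"*, Journal of Combinatorial Optimization, vol. 8, 2004.

[B94] B. S. Baker. *"Approximation Algorithms for NP-Complete Problems on Planar Graphs"*, Journal of the ACM, vol. 41, 1994.

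[BCM26] S. Bhore, T. M. Chan, and P. Manurangsi. *"Approximation Algorithms for Geometric Maximum Coverage"*, arXiv:2607.29160, 2026.

[BV12] J. Bourgain and P. P. Varjú. *"Expansion in $SL_d(\mathbb Z/q\mathbb Z)$, $q$ Arbitrary"*, Inventiones Mathematicae, vol. 188, 2012.

[CDRS18] S. Chaplick, M. De, A. Ravsky, and J. Spoerhase. *"Approximation Schemes for Geometric Coverage Problems"*, European Symposium on Algorithms, 2018; arXiv:1607.06665.

[CMPS17] B. Caskurlu, V. Mkrtchyan, O. Parekh, and K. Subramani. *"Partial Vertex Cover and Budgeted Maximum Coverage in Bipartite Graphs"*, SIAM Journal on Discrete Mathematics, vol. 31, 2017.

[CST01] P. Crescenzi, R. Silvestri, and L. Trevisan. *"On Weighted vs Unweighted Versions of Combinatorial Optimization Problems"*, Information and Computation, vol. 167, 2001.

[DOW20] Z. Dvořák, P. Ossona de Mendez, and H. Wu. *"1-Subdivisions, the Fractional Chromatic Number and the Hall Ratio"*, Combinatorica, vol. 40, 2020.

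[E21] G. Elek. *"Uniform Local Amenability Implies Property A"*, Proceedings of the American Mathematical Society, vol. 149, 2021.

[F98] U. Feige. *"A Threshold of ln n for Approximating Set Cover"*, Journal of the ACM, vol. 45, 1998.

[KMN99] S. Khuller, A. Moss, and J. Naor. *"The Budgeted Maximum Coverage Problem"*, Information Processing Letters, vol. 70, 1999.

[LT80] R. J. Lipton and R. E. Tarjan. *"Applications of a Planar Separator Theorem"*, SIAM Journal on Computing, vol. 9, 1980.

[M19] P. Manurangsi. *"A Note on Max k-Vertex Cover: Faster FPT-AS, Smaller Approximate Kernel and Improved Approximation"*, Symposium on Simplicity in Algorithms, 2019.

[M82] G. A. Margulis. *"Explicit Constructions of Graphs without Short Cycles and Low Density Codes"*, Combinatorica, vol. 2, 1982.

[NO06] J. Nešetřil and P. Ossona de Mendez. *"Tree-Depth, Subgraph Coloring and Homomorphism Bounds"*, European Journal of Combinatorics, vol. 27, 2006.

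[PRS95] L. Pyber, V. Rödl, and E. Szemerédi. *"Dense Graphs without 3-Regular Subgraphs"*, Journal of Combinatorial Theory, Series B, vol. 63, 1995.

[RT12] P. Raghavendra and N. Tan. *"Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies"*, ACM-SIAM Symposium on Discrete Algorithms, 2012.

[S04] M. Sviridenko. *"A Note on Maximizing a Submodular Set Function Subject to a Knapsack Constraint"*, Operations Research Letters, vol. 32, 2004.

[SF17] P. Skowron and P. Faliszewski. *"Chamberlin–Courant Rule with Approval Ballots: Approximating the MaxCover Problem with Bounded Frequencies in FPT Time"*, Journal of Artificial Intelligence Research, vol. 60, 2017.
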